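# Optimal Local Convergence Rates of Stochastic First-Order Methods on Nonsmooth Tame Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a local $\alpha$-Polyak–Łojasiewicz ($\alpha$-PŁ) inequality, $\Theta(\varepsilon^{-2/\alpha})$ stochastic gradients are needed to reach an $\varepsilon$-local optimum when both the objective and the oracle are smooth. We remove both smoothness assumptions. Our objectives are Lipschitz and definable in an o-minimal structure, and our oracle is only unbiased with bounded second moment.

Consider a definable family with a common basin, on which the $\alpha$-PŁ inequality, $1\le\alpha\le2$, holds in a uniformly stable form. We show that $\mathcal O(\varepsilon^{-2/\alpha}\log(1/\varepsilon))$ queries suffice. In every dimension $d\ge4$ we construct such a family for which this order, including the logarithm, is necessary. Stability is automatic for a single subanalytic objective.

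The optimal method depends on the family and is not computationally efficient. We therefore also give a single-sample momentum method with $\mathcal O(d)$ work per query. When started near an isolated compact component of local minimizers of a Lipschitz subanalytic $\alpha$-PŁ function, it needs $\varepsilon^{-2/\alpha-o(1)}$ queries. Without any PŁ inequality, it finds a $(\delta,\gamma)$-Goldstein stationary point of a coercive Lipschitz definable function with $\gamma^{-2}(\gamma\delta)^{-o(1)}$ queries. The general bound for Lipschitz functions is $\gamma^{-3}\delta^{-1}$. Our constants depend on the dimension and on the family.

## 1 Introduction

Near a connected set $\mathcal M$ of local minimizers with value $l$, training losses typically satisfy $F(x)-l\le\tau\|\nabla F(x)\|^\alpha$. Masiha et al. (2026a) identify $\Theta(\varepsilon^{-2/\alpha})$ as the local oracle complexity under this condition. Their upper bound uses variance reduction. It needs a Lipschitz gradient, mean-square smooth samples, and two evaluations of each sample. With bounded variance alone, the dimension-free complexity rises to $\varepsilon^{-(4-\alpha)/\alpha}$, even for smooth functions (Masiha et al., 2026b).

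The main reason to expect an $\alpha$-PŁ inequality is that practical losses are *tame*, that is, definable in an o-minimal structure. Yet leading tame examples, such as ReLU networks and $\ell_1$ penalties, are not smooth. This leads to the question:

> *What is the optimal local rate on tame objectives when neither the objective nor the oracle is smooth?*

**Setting.** The objective is Lipschitz and definable, and the PŁ inequality refers to Clarke subgradients. Each query returns one stochastic gradient with fresh randomness and bounded second moment. Function values are not observed.

**Motivation.** General nonsmooth theory does not answer the question. It finds a point with a Goldstein $\delta$-subgradient of norm at most $\gamma$ in $\mathcal O(\gamma^{-3}\delta^{-1})$ queries (Cutkosky et al., 2023). To deduce a gap of $\varepsilon$, one takes $\gamma\asymp\varepsilon^{1/\alpha}$ and $\delta\asymp\varepsilon^{1/\beta}$, where $\beta$ is a second exponent of the objective (Assumption 3). The result is $\varepsilon^{-3/\alpha-1/\beta}$, which $\alpha$ alone does not control.

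**Contributions.** We show that $\alpha$ alone still determines the exponent.

*Minimax rate.* For $1\le\alpha\le2$, every tame $\alpha$-PŁ class (Assumptions 1–3) has complexity $\mathcal O(\varepsilon^{-2/\alpha}\log(1/\varepsilon))$ (Theorem 3.2). For each $d\ge4$, some such class has complexity $\Omega(\varepsilon^{-2/\alpha}\log(1/\varepsilon))$ (Theorem 3.1). Thus the worst case exceeds the smooth, variance-reduced rate by exactly one logarithm.

*An efficient method.* A multiscale momentum method attains the exponent $2/\alpha$ without knowing the class, and it stays in the basin with high probability (Theorem 4.1 and Corollary 4.2). It uses one sample per step and can be run without $\alpha$ or $\tau$. Masiha et al. (2026a) list growing batches and $\alpha$-dependent tuning as limitations of their method. For tame objectives we remove both, at a subpolynomial cost.

*A geometric lemma.* Outside a short set of levels, a definable function has a nearly Lipschitz descent field, with bounds that do not involve its smoothness (Lemma 2). Momentum can track such a field without knowing it.

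**Organization.** Section 2 states the assumptions. Section 3 gives the matching bounds, and Section 4 gives the momentum method. Appendix A discusses earlier work and the ideas we borrow. Appendices B–D contain the full proofs.

## 2 Preliminaries

Write $\mathbb B(S;r)=\{x:\operatorname{dist}(x,S)\le r\}$. For a Lipschitz function $F:\mathbb R^d\to\mathbb R$, let $\partial F$ be its Clarke subdifferential, and set
$$
\partial_\delta F(x)=\operatorname{conv}\bigcup_{z\in\mathbb B(x;\delta)}\partial F(z),\qquad \|\partial_\delta F(x)\|=\operatorname{dist}(0,\partial_\delta F(x)).
$$
A point is *$(\delta,\gamma)$-Goldstein stationary* if $\|\partial_\delta F(x)\|\le\gamma$.

Let $F_\delta(x)=\mathbb E F(x+\delta\zeta)$, where $\zeta$ is uniform in the unit ball. Then $F_\delta$ is $\mathcal C^1$, and $\nabla F_\delta(x)=\mathbb E\nabla F(x+\delta\zeta)\in\partial_\delta F(x)$.

Fix an o-minimal expansion of the real field. A *definable family* is a collection $\{\Phi(\theta,\cdot):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ and $\Phi$ are definable. We use the following standard facts (van den Dries and Miller, 1996; Laskowski, 1992).

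- **(O1)** Sets described by first-order formulas in definable data are definable, as are their connected components. A definable family of nonempty sets has a definable selection.
- **(O2)** For a definable family of functions of one variable, there is $K$ with the following property. The domain of each member splits into at most $K$ points and open intervals. On each interval the function is $\mathcal C^1$, monotone, and of constant sign (possibly zero).
- **(O3)** A definable family of sets has finite VC dimension.
- **(O4)** In a polynomially bounded structure, a definable $\varphi$ with $\varphi(0+)=0$ is $\mathcal O(\delta^\beta)$ as $\delta\downarrow0$, for some $\beta>0$. The semialgebraic and globally subanalytic structures are polynomially bounded.

Let $\mathcal F$ be a set of objectives and $x_0$ an initial point. The constants below are common to all $F\in\mathcal F$.

**Assumption 1 (Tameness).** $\mathcal F$ is contained in a definable family, and its members are $G$-Lipschitz on $\mathbb R^d$.

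**Assumption 2 (Basin).** There are an open set $\mathcal U\ni x_0$ of diameter at most $R$, and numbers $\rho\in(0,R]$ and $s>0$, such that $F\ge F(x_0)+s$ on $\mathbb B(\mathcal U;\rho)\setminus\mathcal U$.

**Assumption 3 (Stable local $\alpha$-PŁ).** Let $l=\inf_{\mathcal U}F$. There are $\alpha\ge1$ and $\tau,A,\beta>0$ such that
$$
F(x)-l\le\tau\|\partial_\delta F(x)\|^\alpha+A\delta^\beta\qquad\text{for all }x\in\mathcal U,\ \delta\in[0,\rho].\tag{1}
$$

We call $\mathcal F$ a *tame $\alpha$-PŁ class* if all three assumptions hold. At $\delta=0$, inequality (1) is the usual $\alpha$-PŁ inequality. For a single subanalytic function, the case $\delta>0$ requires nothing more.

**Lemma 1.** *Let $F$ be Lipschitz and definable in a polynomially bounded structure. Let $\mathcal M$ be a compact connected component of its local minimizers, on which $F=l$. Suppose that on $\mathbb B(\mathcal M;2\rho)\setminus\mathcal M$,*
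$$0<F(x)-l\le\tau\|\partial F(x)\|^\alpha .$$
*Put $\mathcal U=\{x:\operatorname{dist}(x,\mathcal M)<\rho\}$. Then there is $s>0$ such that, for every $x_0\in\mathcal U$ with $F(x_0)\le l+s$, the singleton $\{F\}$ is a tame $\alpha$-PŁ class with the same $\alpha$ and $\tau$.*

The proof is in Appendix B.

**Relevant ML examples.** Take the empirical risk of a ReLU network with squared, logistic or cross-entropy loss, and with $\ell_1$ or $\ell_2$ regularization. On any ball it is Lipschitz and globally subanalytic. Composing with the projection onto a large ball makes these properties global, and changes nothing near $\mathcal M$. The Clarke $\alpha$-PŁ inequality holds near $\mathcal M$ for some $\alpha>1$ (Bolte et al., 2007). Hence Lemma 1 applies at every isolated compact component of local minimizers.

## 3 Upper and lower bounds on the local rate without smoothness

### 3.1 Problem setting

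**Oracle.** A query at $x$ returns $\mathbf g(x,Z)$ for a fresh sample $Z$. The oracle belongs to $\mathsf O_G$ if, for Lebesgue-almost every $x$,
$$
\mathbb E\,\mathbf g(x,Z)=\nabla F(x),\qquad \mathbb E\|\mathbf g(x,Z)\|^2\le G^2 .
$$
Allowing an exceptional null set covers backpropagation (Bolte and Pauwels, 2021).

**Complexity.** Let $\mathsf m_\varepsilon(\mathcal F)$ be the least $n$ for which some randomized algorithm with $n$ queries returns $\hat x\in\mathcal U$ satisfying $\mathbb EF(\hat x)-l\le\varepsilon$, for every $F\in\mathcal F$ and every oracle in $\mathsf O_G$. As usual in minimax theory, the algorithm may depend on $\mathcal F$ and $\mathcal U$.

### 3.2 Complexity lower bound

**Theorem 3.1.** *Fix $d\ge4$ and $\alpha\in[1,2]$, and let $G=\sqrt2$. There is $c>0$ such that the following hold.*

*(a) There is a tame $\alpha$-PŁ class $\mathcal F$, contained in a semialgebraic family, such that for all sufficiently small $\varepsilon$,*
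$$\mathsf m_\varepsilon(\mathcal F)\ge c\,\varepsilon^{-2/\alpha}\log(1/\varepsilon).$$

*(b) There is a class $\mathcal F'$ that satisfies Assumptions 1 and 2, and satisfies (1) at $\delta=0$, such that $\mathsf m_\varepsilon(\mathcal F')\ge c\,\varepsilon^{-(d-1)/\alpha}$ for all sufficiently small $\varepsilon$.*

*Sketch of proof.* The hard function is a cone of slope $\gamma\asymp\varepsilon^{1/\alpha}$ with a hidden tip. A thin channel runs from the tip to the minimizer. Guessing its direction takes $\gamma^{-(d-1)}$ queries. The alternative is to locate the tip, which costs $\gamma^{-2}$ queries per bit. See Appendix C.1.

**Remark 1.** Part (b) shows that stability cannot be dropped from bounds that are uniform over a family. The logarithm in (a) differs in origin from the one in the convex lower bound of Masiha et al. (2026a). There the PŁ inequality is imposed only on the $\varepsilon$-sublevel set, whereas here it holds on a fixed neighborhood.

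### 3.3 Complexity upper bound

The optimal method keeps weights on finitely many candidate objectives, and queries near a minimizer of their weighted sum.

> **Algorithm 1.** *Input:* $n$ and $\delta$.
>
> Choose a smallest set $\mathcal H\subset\mathcal F$ such that each $F\in\mathcal F$ has some $h\in\mathcal H$ with $\sup_{\mathcal U}\|\nabla h_\delta-\nabla F_\delta\|\le G/\sqrt n$. Set $\pi_1(h)=1$ for all $h\in\mathcal H$.
>
> For $t=1,\dots,n$:
> 1. Let $x_t$ minimize $\sum_h\pi_t(h)h_\delta$ over $\overline{\mathcal U}$, breaking ties lexicographically.
> 2. Query $\mathbf g_t=\mathbf g(x_t+\delta\zeta_t,Z_t)$, with $\zeta_t$ uniform in the unit ball.
> 3. For each $h$, put $u=\nabla h_\delta(x_t)/(6G)$ and $X=\langle\mathbf g_t,u\rangle/G$, and set
> $$\pi_{t+1}(h)=\pi_t(h)\,(1+X+X^2-\|u\|^2).$$
>
> Return a uniformly random element $\hat x$ of $(x_1,\dots,x_n)$.

Let $\mathsf v\ge1$ bound the VC dimension of the sets $\{(x,y):y\le F(x)-F(x_0)\}$, $F\in\mathcal F$. It is finite by (O3).

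**Theorem 3.2.** *Under Assumptions 1 and 2, for $0<\delta\le\min\{\rho,s/(3G)\}$, Algorithm 1 returns $\hat x\in\mathcal U$ with*
$$
\mathbb E\|\partial_\delta F(\hat x)\|^2\le\frac{13\,\mathsf v(d+1)G^2}{n}\log\frac{15dRn}{\delta}.\tag{2}
$$
*If Assumption 3 also holds with $\alpha\in[1,2]$, then as $\varepsilon\to0$,*
$$
\mathsf m_\varepsilon(\mathcal F)=\mathcal O\big(\mathsf v\,d\,G^2\tau^{2/\alpha}\,\varepsilon^{-2/\alpha}\log(1/\varepsilon)\big).
$$

*Sketch of proof.* The weighted gradient vanishes at $x_t$, which makes the total weight a supermartingale. The log-weight of the best candidate grows at a rate of about $\|\nabla F_\delta(x_t)\|^2/G^2$. Hence these squared norms sum to $\mathcal O(G^2\log|\mathcal H|)$. See Appendix C.2.

## 4 A momentum method that does not know the class

The inputs are $x_0$, $G$, $\rho$, a tolerance $\gamma\in(0,G]$, and an integer $m$. Set
$$
q=2^m,\qquad T=\lceil4q^{10}G^2/\gamma^2\rceil,\qquad B=4q^4G^2/\gamma .
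$$
For $j=0,\dots,2m$, define
$$
\rho_j=\rho\,q^{m-j},\qquad r_j=\min\{\rho_j,\rho\},\qquad\lambda_j=2^{j-2m}\gamma/5 .
$$
Put $w_j=8\lambda_j\rho_{j+1}$ for $j<2m$, and $w_{2m}=8\lambda_{2m}\rho_{2m}$.

The method works with penalized objectives $H=F+\lambda\|\cdot-a\|$. A stochastic gradient of $H$ is the oracle's answer plus the gradient of the penalty.

> **Algorithm 2.** Run $\mathrm{Descend}(0,x_0)$. If this call returns, output the returned point.
>
> $\mathrm{Descend}(j,a)$: Put $H=F+\lambda_j\|\cdot-a\|$ and $x=a$.
> - If $j=2m$, run $\mathrm{Phase}(H,a,r_j,w_j)$. If it fails, **halt the whole algorithm and output $a$**. Otherwise return its result.
> - If $j<2m$, repeat the following step $q$ times, stopping early once $\|x-a\|\ge\rho_j$, and then return $x$.
>   - Run $\mathrm{Phase}(H,x,r_j,w_j)$. If it succeeds, replace $x$ by its result. If it fails, replace $x$ by $\mathrm{Descend}(j+1,x)$.
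>
> $\mathrm{Phase}(H,x,r,w)$: Put $D=r/T$, $\eta=D/(2G\sqrt T)$, $x_1=x$, $p_1=0$ and $S_0=0$. For $t=1,\dots,T$:
> 1. Draw $\sigma_t$ uniformly in $[0,1]$ and $\zeta_t$ uniformly in the unit ball. Put $y_t=x_t+\sigma_tp_t+D\zeta_t$.
> 2. Let $\mathbf g_t$ be a stochastic gradient of $H$ at $y_t$, replaced by $0$ if its norm exceeds $B$.
> 3. Put $x_{t+1}=x_t+p_t$ and $S_t=S_{t-1}+\langle\mathbf g_t,p_t\rangle$. If $S_t\le-w/4$, succeed and return $x_{t+1}$.
> 4. Let $p_{t+1}$ be the projection of $p_t-\eta\mathbf g_t$ onto $\mathbb B(0;D)$.
>
> If the loop ends without success, fail.

**Theorem 4.1.** *Under Assumptions 1 and 2, there are $C$ and $m_0$, depending only on the definable family and on $R/\rho$, with the following property. Suppose $m\ge m_0$ and $2^{m^2/2}\ge6GR/(\gamma\rho)$. Then, for every $F\in\mathcal F$ and every oracle in $\mathsf O_G$, with probability at least $1-\exp(-2^m)$:*

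- *Algorithm 2 makes at most $2^{Cm}G^2/\gamma^2$ queries, all in $\mathbb B(\mathcal U;\rho)$.*
- *Its output $\hat x$ lies in $\mathcal U$ and satisfies $\|\partial_\delta F(\hat x)\|\le\gamma$ for $\delta=\rho\,2^{-m^2}$.*

For given small $\gamma$ and $\delta$, a $(\delta,\gamma)$-Goldstein stationary point therefore costs
$$\gamma^{-2}\exp\Big(\mathcal O\big(\sqrt{\log(1/(\gamma\delta))}\big)\Big)$$
queries. This holds in any o-minimal structure. For a coercive $F$, one can take $\mathcal U$ to be a large ball.

**Corollary 4.2.** *Let $F$ belong to a tame $\alpha$-PŁ class with any $\alpha\ge1$, for instance as in Lemma 1.*

*(a) For small $\varepsilon$ and suitable $\gamma$ and $m$, Algorithm 2 returns $\hat x\in\mathcal U$ with $F(\hat x)-l\le\varepsilon$ after at most*
$$G^2\tau^{2/\alpha}\varepsilon^{-2/\alpha}\exp\Big(\mathcal O\big(\sqrt{\log(1/\varepsilon)}\big)\Big)$$
*queries. The failure probability decays faster than any power of $\varepsilon$.*

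*(b) Choose $\gamma=G/\sqrt n$ and $m=\lceil(\log_2n)^{2/3}\rceil$, which do not involve $\alpha,\tau,A,\beta$ or $\mathcal U$. As $n\to\infty$, the algorithm makes at most $n^{1+o(1)}$ queries and achieves*
$$F(\hat x)-l\le(1+o(1))\,\tau G^\alpha n^{-\alpha/2}.$$
*The failure probability decays faster than any power of $n$.*

*Proof.* Theorem 4.1 and (1) give $F(\hat x)-l\le\tau\gamma^\alpha+A\rho^\beta2^{-\beta m^2}$. For (a), take $\gamma=(\varepsilon/(2\tau))^{1/\alpha}$ and $m=\lceil C'\sqrt{\log(1/\varepsilon)}\rceil$ with $C'$ large. For (b), use $m=o(\log n)$ and $m^2/\log n\to\infty$. ∎

Definability enters the proof of Theorem 4.1 only through the next lemma. For $\nu>0$, put $\omega_\nu(t)=t+\sqrt{\nu t}$.

**Lemma 2 (Descent fields at most levels).** *For every definable family of functions $H:\mathbb R^d\to\mathbb R$, there is $K$ with the following property. Let $H$ be a member, let $\mathcal X$ be a ball of radius $R'$, and let $b_0,b_1,w,\nu>0$. Then there is a set $\mathcal B\subset\mathbb R$, a union of at most $K$ intervals (possibly points), of total length at most*
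$$
K\Big(w+\frac{R'}{b_0}+\frac{\log(2+R'/\nu)}{b_1}\Big),
$$
*such that for every $c\notin\mathcal B$, the band*
$$\mathcal Z_c=\{z\in\mathcal X:\ H\text{ is differentiable at }z,\ |H(z)-c|\le w\}$$
*carries a vector field $V$ satisfying*
$$
\langle\nabla H(z),V(z)\rangle\ge\tfrac12,\qquad\|V(z)\|\le b_0,\qquad\|V(z)-V(z')\|\le b_1\,\omega_\nu(\|z-z'\|).\tag{3}
$$

*Proof sketch of Theorem 4.1.* Inside a phase, the momentum $p_t$ performs online gradient descent. It therefore competes with any slowly varying sequence of directions. Lemma 2 supplies such a sequence, $-V(y_t)$, unless the current level lies in $\mathcal B$.

The penalty confines each call of Descend to one ball, so each call meets $\mathcal B$ a bounded number of times. It crosses those levels by recursing at a scale $q$ times smaller. The recursion has bounded branching and depth $2m$, yet it reaches scale $2^{-m^2}$. See Appendix D.

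**Limitations and future work.** Our bounds are not dimension-free. The constant in Theorem 4.1 is not explicit and may be very large. Algorithm 1 has the optimal order but is inefficient, and we do not know whether an efficient method can match it. The lower bound is minimax over a class, so individual objectives may be easier. We leave open whether the logarithm is needed when $d\le3$.

## Appendix A. Related work

**Rates under PŁ conditions.** The exponent $2/\alpha$ is known for smooth objectives with variance reduction (Fatkhullin et al., 2022; Masiha et al., 2026a). It is also known for convex objectives with the corresponding growth (Ramdas and Singh, 2013). The larger lower bound of Masiha et al. (2026b) uses instances whose dimension grows as $\varepsilon\to0$, so it is consistent with our results.

**Nonsmooth and tame optimization.** Zhang et al. (2020) gave finite-time guarantees for Goldstein stationarity, and Cutkosky et al. (2023) obtained the optimal dimension-free stochastic rate. Davis et al. (2020) proved that limit points of the stochastic subgradient method on tame functions are critical, without a rate.

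Lai and Song (2025) and Chzhen and Schechtman (2026) analyze the deterministic subgradient method through Lipschitz stratifications (Mostowski, 1985). After $n$ steps, the latter bound an averaged squared stratified gradient by $\mathcal O(n^{-2/(3k+8)})$, where $k$ is the rank of the stratification. Our exponents do not depend on any stratification. Davis and Jiang (2022) obtain nearly linear convergence with exact oracles, under quadratic growth and further regularity.

**Sources of the techniques.**

- The hard instance adapts the hidden channel of Kornowski and Shamir (2022). We add the stable PŁ geometry and the noisy search for the tip.
- Algorithm 1 follows the principle of reducing decisions to online estimation (Foster et al., 2021). It uses multiplicative aggregation (Vovk, 1990) and an influence function in the style of Catoni (2012).
- A phase is the online-to-nonconvex conversion of Cutkosky et al. (2023), with truncation and a stopping rule. We replace their piecewise constant comparators by a vector field, and use the dynamic regret argument of Zinkevich (2003).
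- Anchored penalties of increasing strength appear in Allen-Zhu (2018).
- Lemma 2 combines the selection theorem of Fefferman and Shvartsman (2018) with differentiation along definable curves, as used by Kurdyka (1998).

## Appendix B. Proof of Lemma 1

Let $2s>0$ be the minimum of $F-l$ on the compact set $\{x:\rho\le\operatorname{dist}(x,\mathcal M)\le2\rho\}$. This set contains $\mathbb B(\mathcal U;\rho)\setminus\mathcal U$, so Assumption 2 holds. Define
$$
\varphi(\delta)=\sup_{x\in\mathcal U}\big[F(x)-l-\tau\|\partial_\delta F(x)\|^\alpha\big]_+ .
$$
This function is bounded, and $\varphi(0)=0$. It is definable by (O1), since convex combinations of $d+1$ points suffice to describe $\partial_\delta F$.

Suppose $\delta_k\to0$ and $x_k\to x\in\overline{\mathcal U}$. The map $\partial F$ is upper semicontinuous with convex values. Hence, for every $t>0$, we have $\partial_{\delta_k}F(x_k)\subset\mathbb B(\partial F(x);t)$ for large $k$. It follows that
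$$\liminf_k\|\partial_{\delta_k}F(x_k)\|\ge\|\partial F(x)\|.$$
The PŁ inequality at $x$ and the compactness of $\overline{\mathcal U}$ now give $\varphi(0+)=0$. By (O4) and boundedness, $\varphi(\delta)\le A\delta^\beta$ on $[0,\rho]$ for some $A,\beta>0$. ∎

## Appendix C. Proofs of Section 3

### C.1 Proof of Theorem 3.1

**Construction.** Let $\gamma\in(0,1/10]$, $r=\gamma^{\alpha-1}\le1$, $h=\gamma r=\gamma^\alpha$ and $\theta\in(0,\gamma^2]$. For $a\in\mathbb B(0;r)$ and a unit vector $e$, define $F=\min\{P,Q\}$, where
$$
P(x)=\gamma\|x-a\|+\tfrac12(\|x\|-3r)_+,\qquad
Q(x)=-\theta h+\min_{0\le t\le r}\big(\|x-a-te\|-\gamma t\big).
$$
Let $\mathcal F'$ consist of all these functions, and let $\mathcal F$ consist of those with $\theta=\gamma^2$. Treating $r$ as a free parameter places both classes in one semialgebraic family.

The functions $P$ and $Q$ are convex and 1-Lipschitz, with $P\ge P(a)=0$ and $Q(a)\le0$. Put $b=a+re$ and $l=-(1+\theta)h$. Then $Q(b)=l$, and the triangle inequality gives
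$$Q(x)-l\ge\gamma\|x-b\|.\tag{4}$$
Thus $b$ is the unique global minimizer of $F$.

Let $\mathcal N=\{Q\le P\}$ be the channel. For $\|x\|\ge3r$,
$$Q(x)-P(x)\ge(\tfrac12-\gamma)\|x\|-\tfrac r2-3h>0 .$$
Hence $\mathcal N\subset\mathbb B(0;3r)$. On this ball, $P(x)=\gamma\|x-a\|\le4h$.

Take $x_0=0$, $\mathcal U=\{x:\|x\|<5\}$, $\rho=1$ and $s=1/2$. Assumption 2 holds because $F(0)\le1/10$ and $F\ge1$ outside $\mathcal U$.

**The PŁ inequality.** Fix $x\in\mathcal U$ with $\Delta:=F(x)-l>0$, and note that $\Delta\le4$. Suppose that
$$
\delta\le\Delta/8,\qquad\text{and either }\Delta>12h\text{ or }\delta\le\gamma\theta h/6 .\tag{5}
$$
We claim that $\|\partial_\delta F(x)\|\ge\Delta^{1/\alpha}/48$.

The set $\partial_\delta F(x)$ lies in the convex hull of the vectors $v\in\partial J(z)$, where $z\in\mathbb B(x;\delta)$, $J\in\{P,Q\}$ and $J(z)=F(z)$. By convexity, each such $v$ satisfies
$$\langle v,x-y\rangle\ge F(x)-J(y)-2\delta\qquad\text{for all }y.\tag{6}$$

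*Case 1: $\Delta>12h$.* Here $F(x)\ge5\Delta/6>4h$, so $\|x\|>3r$ and $F(x)=P(x)$. Consequently
$$\|x-a\|\le4r+2\Delta\le12\Delta^{1-1/\alpha},$$
using $r=h^{1-1/\alpha}$ and $\Delta\le4$. With $y=a$, the right side of (6) is at least $\Delta/2$. Hence $\|\partial_\delta F(x)\|\ge\Delta^{1/\alpha}/24$.

*Case 2: $\Delta\le12h$ and $Q<P$ on $\mathbb B(x;\delta)$.* With $y=b$, the right side of (6) is at least $\Delta/2$, which is at least $\gamma\|x-b\|/2$ by (4). Hence $\|\partial_\delta F(x)\|\ge\gamma/2$.

*Case 3: $\Delta\le12h$ and $P(z)\le Q(z)$ for some $z\in\mathbb B(x;\delta)$.* Then $0\le Q(z)\le\|z-a\|-\theta h$, so $\|z-a\|\ge\theta h\ge6\delta/\gamma$. With $y=a$, the right side of (6) is at least
$$\gamma\|z-a\|-3\delta\ge\gamma\|z-a\|/2>0.$$
Since $\|x-a\|\le2\|z-a\|$, we get $\|\partial_\delta F(x)\|\ge\gamma/4$.

In Cases 2 and 3, $\gamma=h^{1/\alpha}\ge\Delta^{1/\alpha}/12$. This proves the claim.

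Taking $\delta=0$ gives the PŁ inequality on $\mathcal F'$ with $\tau=48^\alpha$. On $\mathcal F$ we have $\gamma\theta h\ge h^4$, so (5) holds whenever $\delta\le(\Delta/20)^4$. Otherwise $\Delta\le20\delta^{1/4}$. Thus $\mathcal F$ satisfies (1) with $A=20$ and $\beta=1/4$.

**The oracle.** Put
$$v_0(x)=\frac{x}{2\|x\|}\mathbf 1\{\|x\|>3r\},\qquad v_a(x)=v_0(x)+\gamma\frac{x-a}{\|x-a\|},$$
with the convention $0/0=0$. Choose a measurable Clarke subgradient of $F$ that equals $v_a$ outside $\mathcal N$. The oracle adds independent $N(0,I/d)$ noise to it, and so belongs to $\mathsf O_{\sqrt2}$.

Draw $a$ and $e$ independently and uniformly, and fix an algorithm with $n$ queries. Its *reference run* receives $v_a$ plus the same noise. This run is independent of $e$, and it agrees with the true run until it queries a point of $\mathcal N$. The *points* of a run are its $n$ queries and its output. If the points of the reference run all avoid $\mathcal N$, then the true output satisfies $F(\hat x)-l\ge h$.

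**Finding the tip.** We may assume $n+1\le\gamma^{-d}$, since otherwise both bounds of the theorem hold. Let $E$ be the event that some point lies within $\theta r$ of $a$.

Let $\mathbb P$ be the joint law of $a$ and the reference run. Let $\mathbb P_0$ be the corresponding law with $v_0$ in place of $v_a$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le nd\gamma^2/2$. Under $\mathbb P_0$ the run is independent of $a$, so
$$\mathbb P_0(E)\le(n+1)\theta^d\le\theta^{d/2}.$$
Fano's inequality now yields
$$
\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{(d/2)\log(1/\theta)}\le\frac{n\gamma^2+1}{\log(1/\theta)} .
$$

**Guessing the channel.** Suppose $x\in\mathcal N$, and that $y=x-a$ has norm greater than $\theta r$. For some $t\ge0$,
$$\|y-te\|\le\theta h+\gamma t+\gamma\|y\|\le3\gamma\|y\|+\gamma\|y-te\| .$$
Thus $\|y-te\|\le4\gamma\|y\|$, so $e$ lies within angle $\arcsin(4\gamma)$ of $y$. For each point of the reference run, this has probability at most $c_d\gamma^{d-1}$.

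**Conclusion.** Choose $\gamma$ so that $h=4\varepsilon$. An expected gap of at most $\varepsilon$ on every instance forces
$$
\frac{n\gamma^2+1}{\log(1/\theta)}+c_d(n+1)\gamma^{d-1}\ge\frac34 .
$$
For small $\gamma$, this implies
$$n\ge c\min\{\gamma^{-2}\log(1/\theta),\ \gamma^{-(d-1)}\}.$$
Taking $\theta=\gamma^2$ and using $d\ge4$ proves (a). Taking $\theta=\exp(-\gamma^{-d})$ proves (b). ∎

### C.2 Proof of Theorem 3.2

**The size of $\mathcal H$.** Subtract constants so that $F(x_0)=0$ for all $F\in\mathcal F$. Put $\eta=\delta G/(3d\sqrt n)$.

Take an $(\eta/G)$-net of $\mathbb B(x_0;2R)$, and a grid of mesh at most $\eta$ in $[-2GR,2GR]$ that includes the endpoints. Their product can be chosen with at most $(2+4GR/\eta)^{d+1}$ points. By the Sauer–Shelah lemma, the subgraphs of members of $\mathcal F$ have at most $(3+4GR/\eta)^{\mathsf v(d+1)}$ traces on this product.

Two functions with the same trace differ by at most $3\eta$ on $\mathbb B(x_0;2R)$, which contains $\mathbb B(\mathcal U;\delta)$. The divergence theorem gives $\|\nabla f_\delta(x)\|\le(d/\delta)\sup_{\mathbb B(x;\delta)}|f|$. So the smoothed gradients of the two functions differ by at most $G/\sqrt n$ on $\mathcal U$. Choosing one function per trace shows that
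$$\log|\mathcal H|\le\mathsf v(d+1)\log(15dRn/\delta).\tag{7}$$

**The total weight.** Since $\|u\|\le1/6$, each multiplier is at least $3/4-1/36>1/2$. All weights therefore stay positive.

On $\partial\mathcal U$, every $h\in\mathcal H$ satisfies $h_\delta\ge h_\delta(x_0)+s-2G\delta>h_\delta(x_0)$. Hence $x_t\in\mathcal U$, and
$$\sum_h\pi_t(h)\nabla h_\delta(x_t)=0.$$
The terms linear in $X$ therefore cancel in the total weight. Write $\mathbb E_t$ for expectation given the past. Since $\mathbb E_tX^2\le\|u\|^2$, the total weight is a supermartingale, and
$$\mathbb E\sum_h\pi_{n+1}(h)\le|\mathcal H|.\tag{8}$$

**The weight of the best candidate.** The identity $(1+X+X^2)(1-X+X^2)=1+X^2+X^4$ gives
$$\log(1+X+X^2)\ge-\log(1-X+X^2)\ge X-X^2.$$
Because the multiplier exceeds $1/2$, it follows that
$$\log(1+X+X^2-\|u\|^2)\ge X-X^2-2\|u\|^2 .$$
Put $\mu_t=\nabla F_\delta(x_t)=\mathbb E_t\mathbf g_t$. Then
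$$
\mathbb E_t\log\frac{\pi_{t+1}(h)}{\pi_t(h)}\ge\frac{\langle\mu_t,u\rangle}G-3\|u\|^2=\frac{\|\mu_t\|^2-\|\mu_t-\nabla h_\delta(x_t)\|^2}{12G^2}.
$$
Apply this to the candidate that approximates $F$, and sum over $t$. By (8) and Jensen's inequality,
$$\sum_{t=1}^n\mathbb E\|\mu_t\|^2\le12G^2\log|\mathcal H|+G^2 .$$
Since $\mu_t\in\partial_\delta F(x_t)$, this bound and (7) prove (2).

For $\alpha\le2$, inequality (1) and Jensen's inequality give
$$\mathbb EF(\hat x)-l\le\tau\big(\mathbb E\|\partial_\delta F(\hat x)\|^2\big)^{\alpha/2}+A\delta^\beta.$$
Taking $\delta=(\varepsilon/(2A))^{1/\beta}$ and applying (2) completes the proof. ∎

## Appendix D. Proofs of Section 4

### D.1 Proof of Lemma 2

We use the following result.

**Theorem (Fefferman and Shvartsman, 2018, Theorem 1.1).** *There is $\chi=\chi(d)$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points admits an $L$-Lipschitz selection, then the whole space admits a $\chi L$-Lipschitz selection.*

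Put $N=2^d$ and $L=b_1/\chi$, and write $\omega=\omega_\nu$. Let $\mathcal B$ be the set of levels $c$ with the following property: there are $z_1,\dots,z_N\in\mathcal Z_c$, not necessarily distinct, for which **no** vectors $v_1,\dots,v_N$ satisfy
$$
\langle\nabla H(z_i),v_i\rangle\ge\tfrac12,\qquad\|v_i\|\le b_0,\qquad\|v_i-v_j\|\le L\,\omega(\|z_i-z_j\|)\qquad\text{for all }i,j.\tag{9}
$$

**Levels outside $\mathcal B$.** The function $\omega$ is increasing and concave, with $\omega(0)=0$. So $\omega(\|z-z'\|)$ is a metric on $\mathcal Z_c$. For $c\notin\mathcal B$, the compact convex sets
$$\{v:\langle\nabla H(z),v\rangle\ge\tfrac12,\ \|v\|\le b_0\}$$
are nonempty and satisfy the hypothesis of the theorem. The resulting selection satisfies (3).

**The size of $\mathcal B$.** By (O1), $\mathcal B$ is definable jointly in the parameters of $H$ and $\mathcal X$ and in $b_0,b_1,w,\nu$. We can also choose witnesses $z_1(c),\dots,z_N(c)$ definably in $c$ and in all these parameters.

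Using superscripts for coordinates, consider the functions
$$\phi_i(c)=H(z_i(c))-c,\qquad z_i^k(c),\qquad u_{ij}^k(c)=z_i^k(c)-z_j^k(c).$$
By (O2), $\mathcal B$ splits into points and open intervals, on each of which all these functions are $\mathcal C^1$, monotone and of constant sign. The number of pieces is bounded in terms of the family alone.

Fix one such interval $I$. For $c\in I$, the velocities $v_i=z_i'(c)$ must violate (9). Since $H$ is differentiable at $z_i(c)$, we have $\langle\nabla H(z_i),v_i\rangle=1+\phi_i'$. Therefore, throughout $I$,
$$
1\le2\sum_i|\phi_i'|+\frac1{b_0}\sum_{i,k}|(z_i^k)'|+\frac1L\sum_{i,j,k}\frac{|(u_{ij}^k)'|}{\omega(|u_{ij}^k|)} .\tag{10}
$$
The last sum omits those $u_{ij}^k$ that vanish identically on $I$, whose derivatives are zero. A violation of the first, second or third condition in (9) makes the corresponding term of (10) exceed one. For the third condition, we use $|u_{ij}^k|\le\|z_i-z_j\|$.

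We now integrate (10) over $I$. Monotonicity gives
$$\int_I|\phi_i'|\le2w,\qquad\int_I|(z_i^k)'|\le2R',$$
and
$$
\int_I\frac{|(u_{ij}^k)'|}{\omega(|u_{ij}^k|)}\le\int_0^{2R'}\frac{dt}{t+\sqrt{\nu t}}=2\log\big(1+\sqrt{2R'/\nu}\big)\le2\log(2+R'/\nu).
$$
Hence
$$|I|\le4Nw+\frac{2NdR'}{b_0}+\frac{2\chi N^2d\log(2+R'/\nu)}{b_1}.$$
Summing over the boundedly many intervals proves the lemma. ∎

### D.2 Analysis of one phase

Since $4^m=q^2$, every phase of Algorithm 2 has $w\ge r\gamma/q^3$. Its objective $H$ is $2G$-Lipschitz, and its stochastic gradients have second moment at most $4G^2$.

Call a phase *regular* if the set
$$\mathcal Z=\{z\in\mathbb B(x;r):\ H\text{ is differentiable at }z,\ |H(z)-H(x)|\le w\}$$
carries a field $V$ satisfying (3) with $b_0=r/w$, $b_1=q/w$ and $\nu=D$.

**Lemma 3.** *Let $q\ge64$. The queries and the result of a phase lie in $\mathbb B(x;r)$. With probability at least $1-5e^{-0.3q^2}$, both of the following hold.*

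1. *If the phase returns $z$, then $H(z)\le H(x)-w/8$.*
2. *If the phase is regular, then it succeeds.*

*Proof.* The first assertion follows from $p_1=0$ and $\|p_t\|\le D$. For the analysis, let the recursion continue for all $T$ steps, even after a success. Put $\xi=r\gamma/q^4$, so that $\xi\le w/q$. Our parameter choices give
$$
\frac{4G^2DT}{B}=\xi,\qquad 2GD\sqrt T\le\frac\xi q,\qquad DB\le\frac\xi{q^2},\qquad 4GD\le\xi,\qquad\frac{4G^2T}{B^2}\ge q^2.\tag{11}
$$
If the phase is regular, set $u_t=-(w/T)V(y_t)$ whenever $y_t\in\mathcal Z$. In all other cases set $u_t=0$. Then $\|u_t\|\le D$. Each $y_t$ has a conditional density, so almost surely $H$ is differentiable at $y_t$ and the oracle conditions hold there.

**Concentration.** Freedman's (1975) inequality concerns a martingale with increments bounded by $c$ and total conditional variance at most $v$. It says that the martingale ever exceeds $a$ with probability at most $\exp(-a^2/(2v+2ca/3))$.

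Before truncation, the conditional mean of $\langle\mathbf g_t,p_t\rangle$ given the past is
$$\int_0^1\langle\nabla H_D(x_t+\sigma p_t),p_t\rangle\,d\sigma=H_D(x_{t+1})-H_D(x_t).$$
Likewise, before truncation, the mean of $\langle\mathbf g_t,u_t\rangle$ given the past and $y_t$ is $\langle\nabla H(y_t),u_t\rangle$.

Truncation changes each of these means by at most $4G^2D/B$, and hence each sum by at most $\xi$. By (11), both centered sums have increments at most $2\xi/q^2$ and total conditional variance at most $\xi^2/q^2$. Each therefore stays in $[-\xi,\xi]$, except with probability $2e^{-0.3q^2}$.

The centered sum of the $\|\mathbf g_t\|^2$ has increments at most $B^2$ and total conditional variance at most $4G^2B^2T$. It exceeds $4G^2T$ with probability at most $e^{-3q^2/8}$.

Finally, $|H_D-H|\le2GD\le\xi/2$. So with the probability stated in the lemma, for all $t\le T$,
$$
|S_t-(H(x_{t+1})-H(x))|\le3\xi,\qquad
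\sum_{i\le t}\langle\mathbf g_i-\nabla H(y_i),u_i\rangle\le2\xi,\qquad
\sum_{i\le T}\|\mathbf g_i\|^2\le8G^2T.\tag{12}
$$
We work on this event. Part 1 follows because $3\xi\le w/8$.

**Tracking the field.** Suppose the phase is regular and $y_1,\dots,y_t\in\mathcal Z$. We have $\|y_{i+1}-y_i\|\le4D$ and $\omega_D(4D)=6D$. Hence (3) gives
$$\sum_{i<t}\|u_{i+1}-u_i\|\le6qD .$$
Since projections are nonexpansive,
$$2\eta\langle\mathbf g_i,p_i-u_i\rangle\le\|p_i-u_i\|^2-\|p_{i+1}-u_i\|^2+\eta^2\|\mathbf g_i\|^2.$$
Also, $\|p_{i+1}-u_{i+1}\|^2-\|p_{i+1}-u_i\|^2\le4D\|u_{i+1}-u_i\|$. Summing over $i$, and using (11) and (12),
$$
\sum_{i\le t}\langle\mathbf g_i,p_i-u_i\rangle\le\frac{D^2(1+24q)}{2\eta}+4\eta G^2T=2GD\sqrt T\,\big(\tfrac32+12q\big)\le13\xi .
$$
By (3), $\langle\nabla H(y_i),u_i\rangle\le-w/(2T)$. Combining this with (12), we obtain
$$S_t\le-\frac{tw}{2T}+15\xi\qquad\text{whenever }y_1,\dots,y_t\in\mathcal Z.\tag{13}$$

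**Staying in the band.** Suppose that a regular phase fails, so that $S_t>-w/4$ for all $t$. Note that $15\xi\le w/4$.

If $y_1,\dots,y_{t-1}\in\mathcal Z$, then (13) gives $|S_{t-1}|\le w/4$. By (12) and $\|y_t-x_t\|\le2D$,
$$|H(y_t)-H(x)|\le w/4+4\xi\le w,$$
so $y_t\in\mathcal Z$. By induction, every $y_t$ lies in $\mathcal Z$. Then (13) gives $S_T\le-w/4$, a contradiction. This proves part 2. ∎

### D.3 Proof of Theorem 4.1

Take $m_0\ge6$. Call a phase *faithful* if both conclusions of Lemma 3 hold for it. In Steps 1–3 we consider any initial segment of the run in which all phases are faithful.

**Step 1: descent.** We claim that a call $\mathrm{Descend}(j,a)$ that returns $z$ satisfies
$$F(z)\le F(a)-\lambda_j\max\{\rho_j,\|z-a\|\}.\tag{14}$$
We also claim that, for $j<2m$, each completed iteration of the loop lowers $H$ by at least $w_j/8=\lambda_j\rho_{j+1}$.

We use downward induction on $j$. For $j=2m$, part 1 of Lemma 3 gives $H(z)\le F(a)-\lambda_j\rho_j$, which implies (14).

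Now let $j<2m$. A successful phase lowers $H$ by at least $w_j/8$. If a subcall moves $x$ to $x'$, then the induction hypothesis and $\lambda_{j+1}=2\lambda_j$ give
$$
H(x')-H(x)\le-2\lambda_j\max\{\rho_{j+1},\|x'-x\|\}+\lambda_j\|x'-x\|\le-\lambda_j\rho_{j+1}.
$$
If the loop completes $q$ iterations, then $H(z)\le F(a)-\lambda_j\rho_j$. If it stops early, then $H(z)\le F(a)$ and $\|z-a\|\ge\rho_j$. In both cases (14) holds.

**Step 2: staying in the basin.** The current point changes only when a phase succeeds, and it then moves by at most $\rho$. If this happens in a call with anchor $a$, Step 1 shows that the new point $z$ satisfies
$$F(z)\le H(z)\le H(a)=F(a).$$
The anchor is an earlier current point. By induction, all current points satisfy $F\le F(x_0)$. Assumption 2 then keeps them in $\mathcal U$, and all queries lie in $\mathbb B(\mathcal U;\rho)$.

The top call cannot return. If it did, (14) would give a decrease of $F$ within $\mathcal U$ of at least
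$$\lambda_0\rho_0=\frac{\gamma\rho}5\,2^{m^2-2m}\ge\frac{\gamma\rho}5\,2^{m^2/2}>GR,$$
which contradicts the Lipschitz bound.

**Step 3: bounded branching.** Fix a call $\mathrm{Descend}(j,a)$ with $j<2m$. Each of its phases starts at a point $x$ with
$$\|x-a\|\le\min\{\rho_j,R\}\le(R/\rho)\,r_j.$$
Hence $\mathbb B(x;r_j)\subset\mathcal X:=\mathbb B(a;R')$, where $R'=2Rr_j/\rho$.

The functions $F+\lambda\|\cdot-a\|$, with $\lambda$ and $a$ as additional parameters, lie in one definable family. Apply Lemma 2 on $\mathcal X$ with
$$w=w_j,\qquad b_0=r_j/w_j,\qquad b_1=q/w_j,\qquad\nu=r_j/T.$$
The resulting set $\mathcal B$ consists of at most $K$ intervals, of total length at most
$$
Kw_j\Big(1+\frac{2R}\rho+\frac{\log(2+2RT/\rho)}{q}\Big)\le K'w_j .
$$
The last inequality holds because the hypothesis on $m$ makes the logarithm $\mathcal O(m^2)$, while $q=2^m$. The constant $K'$ depends only on $K$ and $R/\rho$.

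A faithful phase that fails is not regular, so its starting level $H(x)$ lies in $\mathcal B$. By Step 1, the starting levels within this call are at least $w_j/8$ apart. The call therefore makes at most $K_1:=K+8K'$ subcalls.

The recursion has depth $2m$, and each call runs at most $q$ phases of its own. So the segment contains at most
$$M:=\lceil q(K_1+1)^{2m}\rceil$$
phases.

**Step 4: probability and query count.** Apply Lemma 3 to each phase, conditionally on the past. The probability that one of the first $M+1$ phases is unfaithful is at most $5(M+1)e^{-0.3q^2}$. This is at most $e^{-q}$ when $m_0$ is large enough.

Outside this event, Step 3 shows that the whole run has at most $M$ phases, all of them faithful. It therefore makes at most $MT\le2^{Cm}G^2/\gamma^2$ queries. By Step 2, it ends with a failed phase at level $2m$, started at the output $\hat x\in\mathcal U$.

**Step 5: stationarity.** This last phase has $r=\rho\,2^{-m^2}=\delta$, $\lambda=\gamma/5$ and $w=8\lambda r$.

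Suppose that $\|\partial_\delta F(\hat x)\|>\gamma$. By separation, there is a unit vector $e$ such that $\langle v,e\rangle\ge\gamma$ for all $v\in\partial_\delta F(\hat x)$. At every point $z\in\mathbb B(\hat x;\delta)$ where $H$ is differentiable, we have $\nabla H(z)\in\partial F(z)+\mathbb B(0;\lambda)$. Hence
$$\langle\nabla H(z),e\rangle\ge\gamma-\lambda=4\lambda.$$
The constant field $V=e/(8\lambda)$ then satisfies (3) with $b_0=r/w$. So the phase was regular and, being faithful, could not have failed. This contradiction shows that $\|\partial_\delta F(\hat x)\|\le\gamma$. ∎
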